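# Label Complexity of Token-weighted Preference Optimization with Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-weighted preference optimization assumes that a few tokens decide a comparison and that a judge's attention helps to find them. We determine what each assumption is worth in preference labels. We consider Bradley–Terry labels on pairs drawn from the reference model, with a bounded reward, a fixed KL coefficient, and free unlabeled samples. Token advantages are linear in bounded features of unrestricted dimension, with parameter norm at most $B$. Suppose that responses have mean length at most $T$, at most $k$ tokens carry credit, and the mean KL divergence from token importance to attention is at most $D$. For $\varepsilon\lesssim1/k$, the minimax number of labels needed for regret $\varepsilon$ is

$$\Theta\Big(\frac{B^2k}{\varepsilon^2}\big(1+\min\{D,\log(T/k)\}\big)\Big).$$

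Learners that see only sequence-level features need $\Theta(B^2T/\varepsilon^2)$ labels, even when $k=1$. Token weighting thus reduces the worst-case dependence on length from linear to logarithmic without any judge, and an accurate judge removes the logarithm. If sparsity is replaced by bounded total credit, the same formula holds with $k=\min\{T,\lceil1/\varepsilon\rceil\}$. The optimal reward estimator uses attention to set token-wise thresholds and is computable in time polynomial in the maximum response length. We also prove a corresponding upper bound, without a computational guarantee, for realizable nonlinear policy classes with bounded covering numbers.

## 1 Introduction

Preference labels are the scarce resource in aligning a language model. Direct Preference Optimization (DPO) (Rafailov et al., 2023) spreads each label over every token of two responses, although most of those tokens may have had no effect on it. Many methods therefore weight tokens, using position (Shao et al., 2025), auxiliary models (Liu et al., 2025; Yang et al., 2025), gradients (Yang et al., 2026), or the policy's own implicit rewards (Zhao et al., 2026).

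Huang et al. (2026) obtain weights without spending labels. Their method, AttentionPO, asks a model to compare two responses with the label hidden and records where its verdict token attends. They find that a stronger judge's attention trains a better policy. Their error bound, however, vanishes only as the weights become uniform, so it does not account for a gain from weighting. Three questions remain. How many labels can token weighting save? How much of the saving is due to the judge? Which property of attention determines its value?

We answer these questions up to constant factors for on-policy comparisons with linear token credit, bounded reward, a fixed KL coefficient, and free unlabeled samples. The relevant property is the log-loss of attention as a forecast of where credit lies. In the worst case each nat of excess log-loss costs the same number of labels, until the judge is no more useful than uniform attention.

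| Information used by the learner | Minimax labels for regret $\varepsilon$ |
|---|---|
| Sequence-level features | $B^2T/\varepsilon^2$ |
| Token-level features, no judge | $B^2k\log(eT/k)/\varepsilon^2$ |
| Token-level features, attention with divergence $D\le\log(T/k)$ | $B^2k(1+D)/\varepsilon^2$ |

*Table 1: Orders of label complexity in the sparse linear model of §3, for $\varepsilon\lesssim1/k$. Each row has matching upper and lower bounds.*

The upper bounds rest on one observation. After regularized preconditioning, the credit of a single token can be estimated with variance independent of both length and dimension. Length enters only when these errors are summed over a response. We therefore let a token contribute only when its estimated credit exceeds a threshold, and we lower the threshold where the judge attends. This gives an oracle inequality that needs no sparsity, realizability, or accuracy of the judge (Theorem 1). We then prove that the resulting rates are optimal (Theorem 2), that token-level information is necessary (Theorem 3), and that the statistical gain extends to nonlinear policies (Theorem 4).

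## 2 Methodology

After fixing notation (§2.1) and the learning objective (§2.2), we define the estimator (§2.3) and derive its guarantee (§2.4).

### 2.1 Notations

A *triple* consists of a random prompt $x$ and two independent responses $y,y'\sim\pi_{\rm ref}(\cdot|x)$. We assume $\mathbb E|y|\le T$. Sums over $t$ run over the tokens of $y$. The unknown reward satisfies $|r|\le1$. The label $z\in\{0,1\}$ equals $1$ with probability $\sigma(\Delta r)$, where $\sigma$ is the sigmoid and $\Delta r=r(x,y)-r(x,y')$.

The *attention* $a=a(x,y,y')$ is a probability vector on the tokens of $y$. As in AttentionPO, it may depend on later tokens and on the other response, but not on $z$.

The learner receives $n$ independent labeled triples and may compute any expectation that involves no labels or rewards. Appendix E replaces these expectations by samples. We write $u_+=\max\{u,0\}$, $\log_+u=(\log u)_+$, and $\mathrm{clip}_b$ for projection onto $[-b,b]$. For a positive semidefinite matrix $H$, $\|v\|_H^2=v^\top Hv$.

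### 2.2 Preliminaries

Fix $\beta>0$ and let $J(\pi)=\mathbb E_\pi r-\beta\,\mathbb E_x\mathrm{KL}(\pi\|\pi_{\rm ref})$. The *Gibbs policy* of a reward $g$ is proportional to $\pi_{\rm ref}\,e^{g/\beta}$. The Gibbs policy $\pi^*$ of $r$ maximizes $J$. Define

$$\mathrm{Reg}(\pi)=J(\pi^*)-J(\pi)=\beta\,\mathbb E_x\mathrm{KL}(\pi\|\pi^*),\qquad 
\mathcal E(g)=\mathbb E_x\mathrm{Var}_{\pi_{\rm ref}}(g-r)=\tfrac12\mathbb E(\Delta g-\Delta r)^2 .$$

For bounded rewards, these two errors are equivalent up to constants depending on $\beta$ (Appendix A). Constants in $\lesssim$, $\asymp$ and $\Theta$ depend only on $\beta$.

Each token has a known feature $\phi_t=\phi(x,y_{\le t})\in\mathbb R^d$ with

$$\|\phi_t\|\le1,\qquad\mathbb E[\phi_t\mid x,y_{<t}]=0 .$$

The second condition holds automatically for gradients of next-token log-probabilities at the reference model. Put

$$\Phi(y)=\sum_t\phi_t,\qquad\Psi=\Phi(y)-\Phi(y'),\qquad r_\theta=\langle\theta,\Phi\rangle .$$

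For the log-linear policy $\pi_\theta(y_t|x,y_{<t})\propto\pi_{\rm ref}(y_t|x,y_{<t})e^{\langle\theta,\phi_t\rangle/\beta}$, the number $\langle\theta,\Psi\rangle$ is exactly the preference margin of TDPO$_1$ (Zeng et al., 2024). Orthogonality of martingale differences gives

$$\Gamma:=\mathbb E\sum_t\phi_t\phi_t^\top=\mathbb E\,\Phi\Phi^\top=\tfrac12\mathbb E\,\Psi\Psi^\top,\qquad\operatorname{tr}\Gamma\le T. \tag{1}$$

### 2.3 Token Weights from Attention Thresholds

Multiplying log-ratios by attention can change the policy being estimated. Take two independent uniform signs as tokens, features $\phi_t=y_te_t$, and reward $2\gamma y_1+\gamma y_2$. The natural attention is $(2/3,1/3)$. With these weights, the population loss of Huang et al. over the policies $\pi_\theta$ is minimized at $\theta=(3\gamma/2,3\gamma/2)$, whereas $\pi^*$ has $\theta=(2\gamma,\gamma)$. We instead use attention to decide how much evidence a token needs.

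In the rest of §2, $a_t$ may be any positive label-free weights with $\mathbb E\sum_ta_t\le1$. The choice $a_t\equiv1/T$ uses no judge. Given $\lambda,k>0$, set

$$A=(\Gamma+\lambda I)^{-1},\qquad\nu^2=\frac1{\lambda n},\qquad h_t=1+\log_+\frac1{ka_t},\qquad\tau_t=3\nu\sqrt{h_t}. \tag{2}$$

Let $q(u)=2\tanh(u/2)$ on $[-2,2]$, extended affinely with continuous derivative. Then $0.4\le q'\le1$. Define

$$X_i=(2z_i-1)\Psi_i,\qquad\mu(\theta)=\tfrac12\mathbb E\big[q(\langle\theta,\Psi\rangle)\Psi\big].$$

The label model gives $\mathbb EX_i=\frac12\mathbb E[q(\Delta r)\Psi]$. One update $\theta\mapsto G(\theta)$ has three steps.

**Score.** Give each token of an unlabeled triple the score

$$s_t(\theta)=\big\langle A\phi_t,\Gamma\theta-\mu(\theta)\big\rangle+\frac1n\sum_{i=1}^n\mathrm{clip}_{b_t}\langle A\phi_t,X_i\rangle,\qquad b_t=\frac{n\nu}{\sqrt{h_t}} .$$

Apart from the clipping and the extension of $q$, this is the token's implicit reward after one preconditioned gradient step on the logistic loss with weight decay.

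**Weight.** Set $w_t=(1-\tau_t/|s_t|)_+$, with $w_t=0$ if $s_t=0$.

**Refit.** Regress the weighted scores on the token features:

$$G(\theta)=\arg\min_v\ \mathbb E\sum_t\big(\langle v,\phi_t\rangle-w_ts_t\big)^2+\lambda\|v\|^2=A\,\mathbb E\sum_tw_ts_t\phi_t .$$

Here the labeled data are held fixed and the expectation is over a fresh triple. Our estimator $\hat\theta$ is the fixed point of $G$, and $\hat\pi$ is the Gibbs policy of $\mathrm{clip}_2\,r_{\hat\theta}$. The judge is not needed after training.

### 2.4 Mathematical Derivation

Write $\mathrm{soft}_\tau(s)=\mathrm{sign}(s)(|s|-\tau)_+$. This map is 1-Lipschitz, and $w_ts_t=\mathrm{soft}_{\tau_t}(s_t)$. Decompose the score as $s_t(\theta)=\langle U(\theta),\phi_t\rangle+\xi_t$, where

$$U(\theta)=A\big(\Gamma\theta-\mu(\theta)+\mathbb EX_1\big),\qquad
\xi_t=\frac1n\sum_i\mathrm{clip}_{b_t}\langle A\phi_t,X_i\rangle-\langle A\phi_t,\mathbb EX_1\rangle .$$

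The noise $\xi_t$ does not depend on $\theta$.

#### 2.4.1 Bounding the Noise on One Token

Fix a fresh triple and one of its tokens, and drop the index $t$. Let $V_i=\langle A\phi,X_i\rangle$ and $W_i=\mathrm{clip}_bV_i$. Since $u/(u+\lambda)^2\le1/(4\lambda)$ for $u\ge0$, Equation 1 gives

$$\mathbb EV_i^2=2\phi^\top A\Gamma A\phi\le\frac1{2\lambda}\le n\nu^2 .$$

Neither $T$ nor $d$ appears here. The bias from clipping is at most $\mathbb EV_i^2/b\le\nu\sqrt h$. Using $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbb E\,e^{\pm(W_i-\mathbb EW_i)/b}\le e^{n\nu^2/b^2}=e^{h/n}.$$

Multiply over $i$, use $n/b=\sqrt h/\nu$, and include the bias. This gives $\mathbb E\,e^{\pm\sqrt h\,\xi/\nu}\le e^{2h}$. Since $u_+^2\le e^u$, $h\ge1$, and $e^{-h}\le ka/e$,

$$\mathbb E(|\xi|-\tau)_+^2=\frac{\nu^2}h\,\mathbb E\Big(\frac{\sqrt h|\xi|}\nu-3h\Big)_+^2\le2\nu^2e^{-h}\le\nu^2ka. \tag{3}$$

For any real $f$, the number $\mathrm{soft}_\tau(f+\mathrm{clip}_\tau\xi)$ lies between $0$ and $f$ and within $2\tau$ of $f$. Hence

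$$|\mathrm{soft}_\tau(f+\xi)-f|\le\min\{|f|,2\tau\}+(|\xi|-\tau)_+ .$$

Squaring, summing over tokens, and applying Equation 3 proves the following.

**Lemma 1 (Thresholding Error).** *For any token values $f_t$ that do not depend on the labeled data,*

$$\mathbb E\sum_t\big(\mathrm{soft}_{\tau_t}(f_t+\xi_t)-f_t\big)^2\le72\,\mathbb E\sum_t\min\{f_t^2,\nu^2h_t\}+2k\nu^2 .$$

#### 2.4.2 Contraction of the Update

Give token sequences $g=(g_t)$, viewed as functions of the triple, the Hilbert norm $\|g\|^2=\mathbb E\sum_tg_t^2$. Define $S\theta=(\langle\theta,\phi_t\rangle)_t$. Also define $S'\theta=\langle\theta,\Psi\rangle/\sqrt2$, an $L^2$ function of the triple. By Equation 1, $S^*S=S'^*S'=\Gamma$.

Let $R$ be either map and let $v=AR^*g$. Then $\|v\|_{\Gamma+\lambda I}^2=\langle Rv,g\rangle\le\|v\|_\Gamma\|g\|$, so

$$\|AR^*g\|_\Gamma\le\|AR^*g\|_{\Gamma+\lambda I}\le\|g\|. \tag{4}$$

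Diagonalizing $\Gamma$ also gives

$$\|A\Gamma\theta-\theta\|_\Gamma=\lambda\|A\theta\|_\Gamma\le\tfrac12\sqrt\lambda\,\|\theta\|. \tag{5}$$

The function $\bar q(u)=u-q(u)$ is $0.6$-Lipschitz, and

$$\Gamma\theta-\mu(\theta)=S'^*\big[\bar q(\langle\theta,\Psi\rangle)/\sqrt2\big].$$

Equation 4 with $R=S'$ therefore yields

$$\|U(\theta)-U(\theta')\|_{\Gamma+\lambda I}\le0.6\,\|\theta-\theta'\|_\Gamma. \tag{6}$$

Finally, $G(\theta)=AS^*\mathrm{soft}_\tau(SU(\theta)+\xi)$. Equation 4 with $R=S$, the Lipschitz property of thresholding, and Equation 6 prove the next lemma.

**Lemma 2 (Contraction).** *For every labeled sample, $\|G(\theta)-G(\theta')\|_{\Gamma+\lambda I}\le0.6\|\theta-\theta'\|_\Gamma$. In particular, $G$ has a unique fixed point, and its iterates converge geometrically.*

#### 2.4.3 The Oracle Inequality

Fix any comparator $\theta$ and put $f=S\theta$. We have

$$U(\theta)-A\Gamma\theta=AS'^*\big[(q(\Delta r)-q(\Delta r_\theta))/\sqrt2\big].$$

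Since $q$ is 1-Lipschitz, Equations 4 and 5 give

$$\|U(\theta)-\theta\|_\Gamma\le\sqrt{\mathcal E(r_\theta)}+\tfrac12\sqrt\lambda\|\theta\|. \tag{7}$$

Next,

$$G(\theta)-\theta=AS^*\big[\mathrm{soft}_\tau(SU(\theta)+\xi)-f\big]+(A\Gamma\theta-\theta).$$

Replacing $SU(\theta)$ by $f$ inside the threshold costs at most $\|U(\theta)-\theta\|_\Gamma$. Thus

$$\|G(\theta)-\theta\|_\Gamma\le\sqrt{\mathcal E(r_\theta)}+\sqrt\lambda\|\theta\|+\|\mathrm{soft}_\tau(f+\xi)-f\| .$$

Lemma 2 gives $\|\hat\theta-\theta\|_\Gamma\le2.5\|G(\theta)-\theta\|_\Gamma$. The triangle inequality gives $\sqrt{\mathcal E(r_{\hat\theta})}\le\sqrt{\mathcal E(r_\theta)}+\|\hat\theta-\theta\|_\Gamma$. Squaring and applying Lemma 1 bounds $\mathbb E\,\mathcal E(r_{\hat\theta})$.

Both $r_{\hat\theta}$ and $r-\mathbb E[r|x]$ are centered given $x$, and the latter lies in $[-2,2]$. Hence $\mathcal E(\mathrm{clip}_2\,r_{\hat\theta})\le\mathcal E(r_{\hat\theta})$. Lemma 3 in Appendix A converts this into regret, which completes the proof of our first theorem.

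**Theorem 1 (Oracle Inequality).** *In the setting of §2.1–2.2, let $a_t>0$ be label-free with $\mathbb E\sum_ta_t\le1$, and let $\lambda,k>0$. For a universal constant $C$,*

$$\mathbb E\,\mathcal E(r_{\hat\theta})\le C\inf_\theta\Big\{\mathcal E(r_\theta)+\lambda\|\theta\|^2+\frac k{\lambda n}+\mathbb E\sum_t\min\Big(\langle\theta,\phi_t\rangle^2,\ \frac{1+\log_+\frac1{ka_t}}{\lambda n}\Big)\Big\}.$$

*Moreover, $\mathrm{Reg}(\hat\pi)\lesssim\mathcal E(r_{\hat\theta})$.*

#### 2.4.4 Properties

**Tokens without credit add no cost.** They contribute nothing to the last term, however many there are. A token with credit pays only logarithmically for being overlooked by the judge.

**A poor judge does not bias the limit.** Suppose $\mathcal E(r_\theta)=0$ for some $\theta$, fix $k$, and take $\lambda=n^{-1/2}$. By dominated convergence, the bound tends to zero for every positive attention map.

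## 3 Problem Setup

**Credit.** The credit of a token is its advantage under the reference model:

$$c_t=\mathbb E[r\mid x,y_{\le t}]-\mathbb E[r\mid x,y_{<t}].$$

Credits sum to $r-\mathbb E[r|x]$. We call credit *linear* if $c_t=\langle\theta^*,\phi_t\rangle$ with $\|\theta^*\|\le B$. Throughout, $B\ge1$ and $T$ is a positive integer.

**Importance.** We study two models with linear credit. Each defines an importance distribution $p$ on the tokens of a response.

- In the *sparse model*, every response has at most $k$ tokens with nonzero credit, where $1\le k\le T$. The distribution $p$ is uniform on those tokens.
- In the *bounded-credit model*, all tokens may carry credit, but $\sum_t|c_t|\le1$. Here $p_t\propto|c_t|$.

If all credits of a response vanish, set $p=a$.

**Attention quality.** We assume $\mathbb E\,\mathrm{KL}(p\|a)\le D$, with $D\in[0,\infty]$. The case $D=0$ is a perfect judge, and $D=\infty$ places no restriction on the judge.

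**Evaluation.** The label complexity $n^*(\varepsilon)$ is the least $n$ for which some learner has expected regret at most $\varepsilon$ on every instance of the model. The learner knows the model's parameters. The prompt distribution, reference model, features, and dimension are otherwise arbitrary.

## 4 Results

We give the minimax rates (§4.1), apply them to the choice of attention (§4.2), and then remove two ingredients of the analysis in turn (§4.3).

### 4.1 Main Results

**Theorem 2 (Minimax Label Complexity).** *There is $c>0$, depending only on $\beta$, such that*

$$n^*(\varepsilon)\asymp\frac{B^2k}{\varepsilon^2}\Big(1+\min\Big\{D,\log\frac Tk\Big\}\Big)$$

*in each of the following cases:*

1. *the sparse model, for $0<\varepsilon\le c/k$;*
2. *the bounded-credit model, for $0<\varepsilon\le c$, with $k:=\min\{T,\lceil1/\varepsilon\rceil\}$.*

*The estimator of §2.3 attains these rates when run with weights $(a_t+1/T)/2$ and suitably chosen parameters.*

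Appendix B proves the upper bounds and Appendix C the lower bounds.

The second case shows that exact sparsity is unnecessary. For $T\ge e^D\lceil1/\varepsilon\rceil$, the label complexity is $\Theta(B^2(1+D)/\varepsilon^3)$ and no longer grows with length.

### 4.2 Impact of the Attention Source

**No judge.** The rate for $D=\infty$ is attained with $a_t\equiv1/T$, and its lower bound uses uniform attention. In worst-case label complexity, a perfect judge is therefore worth a factor $\Theta(\log(eT/k))$. The remaining gain in Table 1 is available from the learner's own token scores.

**Averaging heads and layers.** Huang et al. average over heads and leave head selection open. Suppose $H$ maps $a^{(1)},\dots,a^{(H)}$ are each normalized over the response and then averaged. Since $a\ge a^{(j)}/H$,

$$\mathbb E\,\mathrm{KL}(p\|a)\le\mathbb E\min_j\mathrm{KL}(p\|a^{(j)})+\log H .$$

Averaging thus loses at most $\log H$ nats against choosing the best head separately for every example.

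**Attention sinks.** If a token of zero importance holds attention mass $s<1$, removing that mass and renormalizing lowers the divergence by exactly $\log\frac1{1-s}$. For $s=0.1255$, the larger first-token mass reported by Huang et al., this is about $0.13$ nats.

### 4.3 Ablations

**Removing token-level information.** Call a learner *sequence-level* if it is given only the law of $(x,\Phi)$ and the data $(x_i,\Phi(y_i),\Phi(y_i'),z_i)$, and it outputs $\hat\pi/\pi_{\rm ref}$ as a function of $(x,\Phi)$. This covers reward models fitted to summed features, with any loss, regularizer, or optimizer, followed by exact policy optimization.

**Theorem 3 (Sequence-level Learners).** *For $\varepsilon$ below a constant depending only on $\beta$, the label complexity of sequence-level learners is $\Theta(B^2T/\varepsilon^2)$ in both models of §3. The lower bound holds even when only the first token carries credit.*

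DPO itself also uses next-token normalizers, so we treat it separately.

**Proposition 1 (DPO and Positional Weights).** *Train $\pi_\theta$ on the DPO loss, with uniform weights or any fixed weights depending only on position. Use gradient descent from $\theta=0$, with any scalar step sizes, minibatches, weight decay, and stopping rule. For $\varepsilon$ below a constant depending only on $\beta$, worst-case expected regret $\varepsilon$ requires $n\gtrsim B^2T/\varepsilon$. This holds on sparse instances with $k=1$ for which $\pi^*$ is log-linear.*

On the same instances, our estimator needs $O(B^2\log(eT)/\varepsilon^2)$ labels without a judge. Both results are proved in Appendices B and C.

**Removing linearity.** Let $\Pi$ be any policy class containing $\pi^*$, with the support of $\pi_{\rm ref}$. Write

$$\ell^\pi_t=\beta\log\frac{\pi(y_t|x,y_{<t})}{\pi_{\rm ref}(y_t|x,y_{<t})}$$

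for DPO's token-level implicit reward.

**Assumption 1 (Covering).** *For every $\gamma\ge1/n$ and every list of $m$ tokens with their contexts, the vectors of implicit rewards of policies in $\Pi$ can be covered by at most $\exp(K\log(2m)/\gamma^2)$ sup-norm balls of radius $\gamma$.*

Bounds of this form are known for norm-bounded linear predictors (Zhang, 2002) and Transformers (Edelman et al., 2022). In those bounds $K$ absorbs logarithmic factors, including one in the Transformer's context length.

**Theorem 4 (General Policy Classes).** *Let $n\ge4$ and $K,k,\nu^{-2},\eta^{-1}\in[1,n]$. Define $h_t$ by Equation 2, for weights as in Theorem 1. Suppose that Assumption 1 holds, $\pi^*\in\Pi$, and*

$$\mathbb E\sum_t\min\{(\ell_t^{\pi^*})^2,\nu^2h_t\}\le\eta .$$

*There is a finite subset of $\Pi$, constructed without labels, on which the minimizer $\hat\pi$ of the empirical DPO loss satisfies*

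$$\mathbb E\,\mathrm{Reg}(\hat\pi)\lesssim\eta+\frac{K\log n}{n\nu^2}.$$

*In particular, if the sparsity and attention conditions of §3 hold for $\ell_t^{\pi^*}$ in place of $c_t$, one can achieve expected regret $\lesssim\sqrt{Kk(1+\min\{D,\log(T/k)\})\log n/n}$.*

The proof is in Appendix D.

## 5 Related Work

**Token-level preference optimization.** SePO (Yang et al., 2025) and TIS-DPO (Liu et al., 2025) select or weight tokens by estimated implicit rewards, as our weighting step does. The closest analyses we know are those of TI-DPO (Yang et al., 2026) and Se-DPO (Zhao et al., 2026). Both posit independent or locally dependent noise on token rewards and study the variance of the weighted margin. Se-DPO derives weights proportional to reward magnitude divided by noise variance. We derive the noise from the labels, allow arbitrary dependence across tokens, and obtain matching bounds on label complexity. The use of attention for credit is due to Chan et al. (2024), Huang et al. (2026), and the work they cite.

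**Statistical theory of preference learning.** Zhu et al. (2023) give dimension-dependent rates for linear rewards. Shi et al. (2026) separate reward learning from DPO when the parameter is sparse in a known basis. Our parameter may be dense, and the tokens that matter may change with every response.

**Thresholding and side information.** Soft thresholding and its oracle inequalities are due to Donoho and Johnstone (1994). Weighted penalties and thresholds informed by side information appear in Birgé and Massart (2001) and Banerjee et al. (2020). Neelamani et al. (2004) threshold after regularized inversion, and Daubechies et al. (2004) analyze iterated thresholding. We also use truncated means (Bubeck et al., 2013), the span argument of Warmuth and Vishwanathan (2005), and the sampling argument of Dudley (1978). Our contributions are the reduction of preference learning to token-wise denoising at a length-independent noise level, the resulting minimax characterization, and the separation in Theorem 3.

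## 6 Conclusion

For on-policy comparisons with sparse linear credit, token weighting replaces the response length $T$ in the minimax label complexity by $k\log(eT/k)$. Attention with divergence $D\le\log(T/k)$ lowers this to $k(1+D)$. These rates suggest evaluating a source of token weights by its log-loss on the tokens that matter, and using it to set thresholds.

## Limitations

Our positive results concern the estimators defined here, and we have run no experiments. They are not guarantees for AttentionPO's loss. The lower bounds are worst-case statements for passively collected labels, so a judge may save more on a particular task. The analysis requires pairs drawn from the reference model and access to unlabeled triples.

The constant in Theorem 1 is universal, but conversion to regret costs a factor exponential in $1/\beta$. Our computational guarantee concerns the reward estimate. Sampling its Gibbs policy by rejection takes at most $e^{4/\beta}$ reference samples in expectation. Theorem 4 makes no computational claim.

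## A Regret and Reward Error

Fix a prompt and a reward $g$ with $|g|\le2$. Let $\pi_u$ be the Gibbs policy of $(1-u)r+ug$, and let $\psi(u)=\log\mathbb E_{\pi^*}e^{u(g-r)/\beta}$. For $u\in[0,1]$ we have $\pi_u/\pi_{\rm ref}\le e^{4/\beta}$. Therefore

$$\mathrm{KL}(\pi_1\|\pi^*)=\psi'(1)-\psi(1)=\frac1{\beta^2}\int_0^1u\,\mathrm{Var}_{\pi_u}(g-r)\,du\le\frac{e^{4/\beta}}{2\beta^2}\mathrm{Var}_{\pi_{\rm ref}}(g-r).$$

Conversely, for any policy $\pi$, put $g_\pi=\mathrm{clip}_2(\beta\log(\pi/\pi_{\rm ref}))$. Clipping does not affect $\pi^*$, so $g_{\pi^*}-r$ depends only on $x$. The map $v\mapsto\mathrm{clip}_2(2\beta\log v)$ is $2\beta e^{1/\beta}$-Lipschitz on $[0,\infty)$. Hence

$$\mathbb E_{\pi_{\rm ref}}(g_\pi-g_{\pi^*})^2\le4\beta^2e^{2/\beta}\sum_y\big(\sqrt{\pi(y|x)}-\sqrt{\pi^*(y|x)}\big)^2 .$$

The last sum is at most the KL divergence in either direction. Averaging over prompts proves the following.

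**Lemma 3 (Error Conversion).** *If $|g|\le2$, its Gibbs policy has regret $\lesssim\mathcal E(g)$. For every policy $\pi$, $\mathcal E(g_\pi)\lesssim\mathrm{Reg}(\pi)$ and $\mathcal E(g_\pi)\lesssim\mathbb E_x\mathrm{KL}(\pi^*\|\pi)$.*

## B Upper Bounds

### B.1 Theorem 2

Run the estimator with an integer $k\le T$ and weights $(a_t+1/T)/2$, whose expected sum is at most one. Put $\Lambda_k=1+\min\{D,\log(T/k)\}$. Then

$$h_t\le2+\min\Big\{\log_+\frac1{ka_t},\ \log\frac Tk\Big\}.$$

For probability vectors $p$ and $a$,

$$\sum_tp_t\log_+\frac{p_t}{a_t}=\mathrm{KL}(p\|a)+\sum_tp_t\log_+\frac{a_t}{p_t}\le\mathrm{KL}(p\|a)+1 .$$

If $p_t\ge1/k$, then $1\le kp_t$ and $1/(ka_t)\le p_t/a_t$. It follows that

$$\mathbb E\sum_{t:\,p_t\ge1/k}h_t\le k\big(2+\min\{D+1,\log(T/k)\}\big)\le3k\Lambda_k. \tag{8}$$

**Sparse model.** Every token with credit has $p_t\ge1/k$. Apply Theorem 1 with comparator $\theta^*$ and $\lambda=\sqrt{k\Lambda_k/n}/B$:

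$$\mathbb E\,\mathrm{Reg}(\hat\pi)\lesssim\lambda B^2+\frac{k\Lambda_k}{\lambda n}=2B\sqrt{k\Lambda_k/n}. \tag{9}$$

This is the claimed bound, and it holds for every $n$. With weights $1/T$ we have $h_t=\log(eT/k)$, which gives the same conclusion for $D=\infty$ without a judge.

**Bounded-credit model.** Run the estimator with $k'=\min\{T,\lceil\kappa/\varepsilon\rceil\}$, where $\kappa\ge1$ is a large constant depending on $\beta$. If $k'=T$, then $h_t\le2$ for all tokens, and Equation 9 holds with $k'$.

Otherwise, use $|c_t|\le p_t$. Tokens with $p_t<1/k'$ have total squared credit at most $1/k'$, and Equation 8 handles the others. Thus Equation 9 holds with $k'$ and an additional term $1/k'\le\varepsilon/\kappa$. For large $\kappa$, this term contributes at most $\varepsilon/2$ to the regret. Since $k\le k'\lesssim k$, we have $k'\Lambda_{k'}\lesssim k\Lambda_k$. ∎

### B.2 Theorem 3

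Let $\bar X$ be the sample mean of the $X_i$. Take $\hat\theta$ to be the fixed point of

$$\theta\mapsto A(\Gamma\theta-\mu(\theta)+\bar X)=U(\theta)+A(\bar X-\mathbb EX_1).$$

By Equation 1, this map uses only sequence-level information. Equations 6 and 7 give

$$\|\hat\theta-\theta^*\|_\Gamma\le2.5\big(\tfrac12\sqrt\lambda B+\|A(\bar X-\mathbb EX_1)\|_\Gamma\big).$$

The last norm has second moment at most $2\operatorname{tr}(A\Gamma A\Gamma)/n\le T/(2\lambda n)$. Choose $\lambda=\sqrt{T/n}/B$. The Gibbs policy of $\mathrm{clip}_2\,r_{\hat\theta}$ then has expected regret $\lesssim B\sqrt{T/n}$. ∎

## C Lower Bounds

### C.1 A Testing Bound

Consider instances indexed by $\omega\in[Q]^N$, with $Q\ge2$ and $N\ge16$. Suppose the learner's label-free information, including the law of its view of a triple, is the same in all of them. Suppose also that the rewards $r_\omega$ and the learner's output ratio $\hat\pi/\pi_{\rm ref}$ are functions of that view. Writing $d_H$ for Hamming distance, assume

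$$\mathbb E(\Delta r_\omega)^2\le2\eta,\qquad\tfrac12\mathbb E(\Delta r_\omega-\Delta r_{\omega'})^2\ge\frac{2\eta}Nd_H(\omega,\omega'). \tag{10}$$

Draw $\omega$ uniformly. We have

$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(u))\,\|\,\mathrm{Ber}(1/2)\big)=\int_0^uv\sigma'(v)\,dv\le u^2/8 .$$

The mutual information between $\omega$ and the data is therefore at most $n\eta/4$.

A Hamming ball of radius $N/8$ has at most $2^{0.55N}Q^{N/8}\le Q^{3N/4}$ elements. We use the distance form of Fano's inequality (Duchi and Wainwright, 2013). It says that if every ball of a given radius has prior mass at most $\alpha$, an estimator lands within that radius with probability at most $(I+\log2)/\log(1/\alpha)$, where $I$ is the mutual information. For $n\le N\log Q/(4\eta)$ it gives

$$\Pr\big(d_H(\hat\omega,\omega)\le N/8\big)\le\frac{n\eta/4+\log2}{(N/4)\log Q}\le\frac12 .$$

Choose $r_{\hat\omega}$ closest to $g_{\hat\pi}$ in the seminorm defining $\mathcal E$. Then $\mathcal E(r_{\hat\omega})\le4\mathcal E(g_{\hat\pi})$. By Equation 10, $d_H(\hat\omega,\omega)>N/8$ implies $\mathcal E(g_{\hat\pi})\ge\eta/16$. Lemma 3 now gives the following.

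**Lemma 4 (Testing Bound).** *Under the conditions above, if $n\le N\log Q/(4\eta)$, every learner has expected regret $\gtrsim\eta$ on some instance.*

Below we take $\eta=\kappa\varepsilon$, with $\kappa\ge1$ depending only on $\beta$ and large enough that the regret exceeds $\varepsilon$. We take $\varepsilon$ small enough that $\eta\le1/16$. Prompts are uniform on $[m]$, where $m=\lfloor B^2/\eta\rfloor\ge16$.

### C.2 Theorem 2

In the sparse model set $k_0=k$. In the bounded-credit model set $k_0=\min\{T,\lfloor1/\eta\rfloor\}$. In both cases $k_0\le k$, $k_0\asymp k$, and $k_0\eta\le1$ when $c$ is small. Put

$$M=\lfloor\min\{e^D,T/k_0\}\rfloor,\qquad\gamma=\sqrt{\eta/k_0}.$$

A response consists of $k_0M$ independent uniform signs, divided into $k_0$ blocks of length $M$. Attention is uniform. The features are $\phi_t=y_te_{x,t}$, where the $e_{x,t}$ are orthonormal.

For each prompt and block, $\omega$ selects a position and a sign. The vector $\theta_\omega$ has the corresponding entry $\pm\gamma$ at that position and zeros in the rest of the block. Set $r_\omega=r_{\theta_\omega}$. Thus $N=mk_0$ and $Q=2M$.

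Exactly $k_0$ tokens carry credit, and

$$\|\theta_\omega\|^2=m\eta\le B^2,\qquad|r_\omega|\le\sum_t|c_t|=\sqrt{k_0\eta}\le1,\qquad\mathrm{KL}(p\|a)=\log M\le D .$$

Every instance therefore belongs to the required model. Also, $\mathbb E(\Delta r_\omega)^2=2\eta$, and each block on which two indices differ contributes at least $2\gamma^2/m=2\eta/N$ to their squared distance. So Equation 10 holds, and Lemma 4 gives

$$n^*(\varepsilon)\ge\frac{mk_0\log(2M)}{4\eta}\gtrsim\frac{B^2k\Lambda_k}{\varepsilon^2}.\qquad∎$$

### C.3 Theorem 3

We construct instances in which the first token determines the reward, while the later tokens make the law of $\Phi$ uninformative.

Let $M$ be the largest power of two with $4M-3\le T$, so that $M\ge T/8$. Index instances by $\omega\in\{\pm1\}^{m\times M}$. Tokens are independent uniform signs, and attention is concentrated on the first token.

We maintain a probability vector $\alpha$ on $[M]$, and define features as the increments of

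$$\sqrt M\,y_1\sum_{j=1}^M\alpha_j\,\omega_{x,j}\,e_{x,j}.$$

This vector is taken to be zero before the first token. After the first token, $\alpha$ is uniform, so $\phi_1$ is centered and has norm one.

Whenever $\alpha$ is uniform on a dyadic interval of size $L\ge2$, a stage begins. Let $v$ equal $1/L$ on the left half of the interval, $-1/L$ on the right half, and zero elsewhere. Put $R_L=\lceil\sqrt{M/L}\rceil$. Each new token $y_t$ changes $\alpha$ by $y_tv/R_L$, until the total change in the stage is $\pm v$. At that point $\alpha$ is uniform on one of the two halves, each with probability $1/2$. The response ends when $\alpha$ is a point mass.

The features in a stage are centered and have norm $\sqrt{M/L}/R_L\le1$. A stage is a simple random walk stopped at $\pm R_L$, so its mean duration is $R_L^2\le4M/L$. Summing over $L=2,4,\dots,M$ gives $\mathbb E|y|\le4M-3\le T$.

Set $\theta_\omega=\sqrt{\eta/M}\,\omega$, so that $\|\theta_\omega\|^2=m\eta\le B^2$. The first token has credit $\sqrt\eta\,y_1$. Later tokens have zero credit because $\sum_jv_j=0$. These instances belong to both models, for every $k$ and $D$.

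The final index $j$ is uniform and independent of $y_1$. Hence $\zeta=y_1\omega_{x,j}$ is a uniform sign independent of $(x,j)$, and

$$\Phi=\sqrt M\,\zeta\,e_{x,j},\qquad r_\omega=\sqrt\eta\,\zeta\,\omega_{x,j}.$$

The law of $(x,\Phi)$ does not depend on $\omega$. Equation 10 holds with $N=mM$ and $Q=2$, since each differing sign contributes $4\eta/N$ to the squared distance. Lemma 4 gives $n\gtrsim mM/\eta\gtrsim B^2T/\varepsilon^2$. ∎

### C.4 Proposition 1

Use the instances of §C.2 with $k_0=1$ and $M=T$. Then $\pi^*=\pi_{\theta_\omega}$. The next-token normalizers of $\pi_\theta$ depend only on prompt and position, so they cancel within each pair. With positional weights $w_t$, the DPO margin is $\sum_tw_t\theta_{x,t}(y_t-y_t')$.

All iterates therefore lie in a subspace $V=\bigoplus_xV_x$ of dimension at most $n$. This subspace is determined by the triples without their labels, so it is independent of $\omega$. For uniform $\omega$, $\mathbb E\,\theta_\omega\theta_\omega^\top=(\eta/T)I_{mT}$. If $n\le mT/2$, then

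$$\mathbb E\sum_x\mathrm{dist}(\theta_{\omega,x},V_x)^2\ge\frac\eta T(mT-n)\ge\frac{m\eta}2 .$$

Under $\pi_\theta$, the tokens are independent with means $\tanh(\theta_{x,t}/\beta)$. Apply Pinsker's inequality to each token and use $|\theta_{\omega,x,t}|\le1$. For $\theta\in V$ this gives

$$\mathrm{KL}\big(\pi_\theta(\cdot|x)\,\|\,\pi^*(\cdot|x)\big)\gtrsim\min\{1,\|\theta_x-\theta_{\omega,x}\|^2\}\ge\mathrm{dist}(\theta_{\omega,x},V_x)^2 .$$

The last step uses $\|\theta_{\omega,x}\|\le1$. The average regret is thus $\gtrsim\eta$ unless $n>mT/2\gtrsim B^2T/\varepsilon$. ∎

## D General Policy Classes

### D.1 A Trust Region Defined by Attention

The values $\ell_t^{\pi^*}$ are the increments of $\beta\log\mathbb E[e^{r/\beta}\mid x,y_{\le t}]$, which lies in $[-1,1]$. Hence $\pi^*$ belongs to

$$\Pi_\eta=\Big\{\pi\in\Pi:\ |\ell_t^\pi|\le2\text{ and }\Big|\sum_t\ell_t^\pi\Big|\le2\text{ always},\quad\mathbb E\sum_t\min\{(\ell_t^\pi)^2,\nu^2h_t\}\le\eta\Big\}.$$

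This set is defined without labels. Equip it with the distance $d(\pi,\pi')^2=\mathbb E\sum_t(\ell_t^\pi-\ell_t^{\pi'})^2$.

### D.2 Bounding Its Packing Number

Suppose $M\ge2$ members of $\Pi_\eta$ have pairwise squared distances greater than $5\eta$. Define a measure on token occurrences by

$$\rho(E)=\mathbb E\sum_t\mathbf 1\{(x,y,y',t)\in E\}.$$

For two of these policies, let $\delta$ be the difference of their token rewards. The trust-region condition gives $\int\min\{\delta^2,\nu^2h\}\,d\rho\le4\eta$. Since $\int\delta^2d\rho>5\eta$ and $|\delta|\le4$,

$$\rho\big(|\delta|>\nu\sqrt h\big)>\eta/16. \tag{11}$$

Say that a token in this event *separates* the pair. Every such token has $h<16/\nu^2$.

For $0\le j<j_*:=\lceil\log_2(16/\nu^2)\rceil$, let level $j$ consist of tokens with $2^j\le h<2^{j+1}$. On that level, $a_t\ge e^{-2^{j+1}}/k$. Since $\int a\,d\rho\le1$, the mass of the level satisfies $\rho_j\le ke^{2^{j+1}}$.

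Put $s=32\log M/\eta$. From each level of positive mass, draw $m_j=\lceil s\rho_j\rceil$ independent tokens according to the normalized measure. By Equation 11, a given pair remains unseparated with probability at most $e^{-s\eta/16}=M^{-2}$. Some sample therefore separates all pairs.

Cover the level-$j$ sample at radius $\nu2^{j/2}/2$, which is at least $1/n$. Two separated policies cannot share a covering ball at every level. Since $\log(2m_j)\le\log(4sk)+2^{j+1}$, Assumption 1 gives

$$\log M\le\sum_{j<j_*}\frac{4K}{\nu^22^j}\big(\log(4sk)+2^{j+1}\big)\le\frac{8K}{\nu^2}\Big(\log\frac{128k\log M}\eta+j_*\Big).$$

Because $K,k,\nu^{-2},\eta^{-1}\le n$, this inequality first implies $\log\log M=O(\log n)$. Substituting that bound back proves the following.

**Lemma 5 (Packing).** *Every subset of $\Pi_\eta$ with pairwise squared distances greater than $5\eta$ has log-cardinality $O(K\log n/\nu^2)$.*

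### D.3 Proof of Theorem 4

Let $\mathcal N$ be a maximal such subset. It contains a policy $\pi_0$ with $d(\pi_0,\pi^*)^2\le5\eta$.

Put $v_t=(\ell_t^{\pi_0}-\ell_t^{\pi^*})/\beta$. Then $|v_t|\le4/\beta$ and $\mathbb E_{\pi^*}[e^{v_t}\mid x,y_{<t}]=1$. Since $\pi^*/\pi_{\rm ref}\le e^{2/\beta}$,

$$\mathbb E_x\mathrm{KL}(\pi^*\|\pi_0)=\mathbb E_{\pi^*}\sum_t(e^{v_t}-1-v_t)\lesssim d(\pi_0,\pi^*)^2 .$$

Lemma 3 gives $\mathcal E(g_{\pi_0})\lesssim\eta$.

For $\pi\in\mathcal N$, let $Z_\pi$ be its DPO loss on one example minus that of $\pi^*$. All margins lie in $[-4,4]$, where the logistic loss is Lipschitz, smooth, and strongly convex. The margin of $\pi^*$ is the true log-odds. Consequently,

$$|Z_\pi|\le6,\qquad\mathbb EZ_\pi\asymp\mathcal E(g_\pi),\qquad\mathbb EZ_\pi^2\le2\mathcal E(g_\pi).$$

By Bernstein's inequality and a union bound, with probability at least $1-u$ every empirical mean of $Z_\pi$ is within

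$$\tfrac12\mathbb EZ_\pi+O\big(\log(2|\mathcal N|/u)/n\big)$$

of its expectation. Compare the empirical minimizer with $\pi_0$ and integrate the tail to obtain

$$\mathbb E\,\mathcal E(g_{\hat\pi})\lesssim\eta+\log(2|\mathcal N|)/n .$$

Every member of $\Pi_\eta$ is the Gibbs policy of its own $g_\pi$. Lemmas 3 and 5 give the first claim.

For the second claim, use weights $(a_t+1/T)/2$. Equation 8 permits $\eta=3k\Lambda_k\nu^2$. Choose $\nu^2=\sqrt{K\log n/(k\Lambda_kn)}$. The parameter restrictions hold whenever $Kk\Lambda_k\log n\le n/9$. Otherwise, output $\pi_{\rm ref}$, whose regret is at most $2$. ∎

## E Computation from Unlabeled Samples

Suppose $|y|\le T$ always, and condition on the labeled data. In each update, estimate $\Gamma$, $\mu(\theta)$, and the expectation in the refitting step using separate fresh batches of $N$ unlabeled triples. Let $P$ denote a polynomial in $T$, $\lambda$ and $1/\lambda$ that may change between uses.

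The estimate $\tilde\Gamma$ is positive semidefinite, and

$$\mathbb E\|\tilde\Gamma-\Gamma\|_F^2\le T^2/N,\qquad\|(\tilde\Gamma+\lambda I)^{-1}-A\|\le\|\tilde\Gamma-\Gamma\|/\lambda^2 .$$

The other two averages have summands of norm at most $P(1+\|\theta\|)$, because $\|X_i\|,\|\Psi\|\le2T$. Clipping and thresholding are 1-Lipschitz, and their levels do not depend on the estimated quantities. The sampled update therefore differs from $G(\theta)$ by at most $P(1+\|\theta\|)/\sqrt N$ in root mean square.

Lemma 2 gives $\|\hat\theta\|_{\Gamma+\lambda I}\le2.5\|G(0)\|_{\Gamma+\lambda I}\le P$. Start at zero, and let $\Delta_j$ be the root-mean-square distance of iterate $j$ from $\hat\theta$ in this norm. Then

$$\Delta_0\le P,\qquad\Delta_{j+1}\le0.6\Delta_j+P(1+\Delta_j)/\sqrt N .$$

For $\delta\in(0,1)$ and $N\ge100P^2/\delta^2$, the right side is at most $0.7\Delta_j+0.1\delta$. Thus $O(\log(P/\delta))$ updates reach error $\delta$, which proves our last statement.

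**Proposition 2 (Finite Computation).** *Suppose responses have at most $T$ tokens. Given a sampler for unlabeled triples with their features and attention, one can compute $\tilde\theta$ with $\mathbb E\|\tilde\theta-\hat\theta\|_\Gamma^2\le\delta^2$. The number of samples and arithmetic operations is polynomial in $n,d,T,\lambda,1/\lambda$ and $1/\delta$, and no additional labels are used.*
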